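# Recovering From Any Linear Fractional Data Bias with Expectile Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum & Stangl showed that equal opportunity constraints on biased data can recover the Bayes optimal classifier of the original distribution. Sharma & Deshpande extended this to Massart label noise and to robust hypotheses. In both works, the bias removes examples and flips labels in one direction only. Sharma & Deshpande observed that this model is one of many that transform the regression function by a linear fractional map.

We prove recovery for the whole family, that is, for unknown under-representation combined with unknown label flips in both directions. A new kind of criterion is needed: for almost every such bias, a given constraint on confusion tables fails whenever unconstrained training fails. Our criterion, *expectile parity*, thresholds all groups at a common expectile level, and every bias in the family preserves it. For Massart noise it gives recovery under two explicit inequalities, which reduce to those of Sharma & Deshpande for one-sided flips. If one group is known to be unbiased, it gives exact recovery for arbitrary distributions and arbitrary group-wise hypothesis classes, with no margin, no robustness and no limit on the bias. The fairness assumption on the original data is a single equation per group, and is weaker than the one in their Massart theorem. An exact characterization of identifiability shows that it cannot be relaxed.

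## 1 Introduction

Training data often misrepresents a demographic group. Some of its members never enter the sample, and others enter with the wrong label. Fairness constraints are usually seen as a cost in accuracy. If the best classifier for the true population is itself fair, however, its fairness carries information that can be used to undo the bias.

Blum & Stangl [5] made this precise. In their model, positive and negative examples of one group survive at different rates, and some surviving positives are relabeled as negative. For distributions with i.i.d. label noise, they show that the most accurate classifier satisfying equal opportunity [8] on the biased data is the true Bayes classifier, provided two inequalities hold. Sharma & Deshpande [15, Theorem 5] obtain the same conclusion for Massart noise. They also treat arbitrary distributions and hypothesis classes when the optimal hypothesis is robust and the two survival rates are nearly equal [15, Theorem 10].

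These arguments need the bias to leave true positive rates unchanged. That fails once any negatives are relabeled as positive. Equal opportunity can then force an uninformative classifier [16, Theorem 1].

We build on the observation in [15] that data bias acts on the regression function $\eta$ by a linear fractional map $\phi$. The bias also reweights the features, and the weight is proportional to the denominator of $\phi$. The two effects together send each *expectile* of $\eta$ to the expectile of the biased regression function at the same level. Thus the expectile level of the Bayes threshold survives every bias, even when no error rate does. Our results are organized as follows.

- Section 3 defines the bias model and expectile parity, and proves the invariance (Proposition 2).
- Section 4 extends the Massart recovery theorem of [15] to two-sided flips (Theorem 3). It also shows that constraints on confusion tables cannot give such an extension (Theorem 4).
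- Section 5 contains our main result, exact recovery for arbitrary distributions and any number of groups, given one unbiased group (Theorem 5). It also covers the case where all groups are biased (Theorem 6), and determines which assumptions on confusion tables permit recovery (Theorem 8).
- Section 6 enlarges the recovery region of [15, Theorem 10] for equal opportunity itself (Theorem 9). It then treats hypothesis classes that couple the groups (Theorem 10).
- Section 7 covers time-varying bias, finite samples and approximate fairness (Theorem 11).

## 2 Related Work

The closest works are [5] and [15]. Maity et al. [10] give necessary and sufficient conditions for risk parity constraints to undo subpopulation shift. They assume that the risk on each subpopulation is unchanged, which label flips violate. Wang et al. [16] handle group-dependent flips by estimating the flip rates. Our rule borrows one of its two equations from the threshold form of optimal equal opportunity classifiers [7, 12].

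Without fairness assumptions, unknown flip rates are identifiable when the class-conditional distributions are mutually irreducible [4]. This already fails for the noisy distributions of [5]. Menon et al. [11] show that balanced error can be optimized without knowing the corruption, and peer losses [9] handle balanced classes. Bakshi & Maity [1] show that a known base rate identifies the Bayes classifier only if it equals $1/2$. These positive results for the balanced case correspond to the level $\tau=1/2$ below.

Expectiles are due to Newey & Powell [14], and our ratio objective is related to their dual representation [2]. Xu et al. [17] used the multiplicativity of determinants against label noise, and Proposition 7 is an identity of the same kind. The objective in Theorem 10 is a weighted Nash product [13].

## 3 Data Bias Models & Expectile Parity

Let $(X,A,Y)\sim D$, where $X$ lies in any measurable space $\mathcal X$, the group $A$ lies in a finite set $\mathcal A$, and $Y\in\{0,1\}$. Write $\pi_a=\Pr(A=a)>0$ and $q_a=\Pr(Y=1\mid A=a)\in(0,1)$. Let $\eta(x,a)=\Pr(Y=1\mid X=x,A=a)$, and let $\mathrm E_a$ denote expectation given $A=a$.

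A classifier $h:\mathcal X\times\mathcal A\to[0,1]$ gives the probability that the prediction $\hat Y$ is $1$. We identify classifiers that agree almost surely. In group $a$, let $T_a(h)$, $F_a(h)$ and $\mathrm{err}_a(h)$ be the true positive rate, false positive rate and error, and put $J_a=T_a-F_a$. The *confusion table* of $h$ in group $a$ is the law of $(Y,\hat Y)$ there, or equivalently the triple $(q_a,T_a,F_a)$. A tilde marks quantities computed on the biased distribution $\tilde D$. We drop the group index when it is clear.

Unless stated otherwise, the hypothesis class is *decoupled*: $\mathcal H=\prod_a\mathcal H_a$, with an arbitrary class $\mathcal H_a$ for each group. We call $h\in\mathcal H$ *$t$-optimal in group $a$* if it maximizes $\mathrm E_a[h(\eta-t)]$ over $\mathcal H$, and *$t$-optimal* if this holds in all groups. Since
$$\mathrm{err}_a(h)=q_a-2\,\mathrm E_a[h(\eta-\tfrac12)],\tag{1}$$
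the most accurate classifiers are the $\tfrac12$-optimal ones.

### 3.1 Linear Fractional Data Bias

An example from group $a$ with label $y$ is kept and recorded with label $z$ with probability $m^a_{zy}$, independently of its features. The law of a kept example is $\tilde D$. The *bias matrix*
$$M^a=\begin{pmatrix}m^a_{11}&m^a_{10}\\ m^a_{01}&m^a_{00}\end{pmatrix}$$
is nonnegative with column sums at most $1$. We assume only that $\det M^a>0$, which says that recorded and true labels are positively correlated. A group is *unbiased* if $M^a$ is the identity.

**Example 1.** There are two groups, $\pi_0=r$, and group $1$ is unbiased. In group $0$, positives survive with probability $\beta_p>0$ and negatives with probability $\beta_n>0$. Their labels are then flipped with probabilities $\nu$ and $\mu$ respectively, where $\nu+\mu<1$. Thus
$$M^0=\begin{pmatrix}\beta_p(1-\nu)&\beta_n\mu\\ \beta_p\nu&\beta_n(1-\mu)\end{pmatrix}.$$
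Every bias matrix has this form. The recovery theorems of [5, 15] concern $\mu=0$.

**Example 2.** The other two models listed in [15] are also special cases. Group-dependent label flips [16] have column sums $1$, and prior probability shifts [3] have diagonal matrices.

Define
$$N_a(t)=m^a_{11}t+m^a_{10}(1-t),\qquad B_a(t)=N_a(t)+m^a_{01}t+m^a_{00}(1-t),\qquad \phi_a=N_a/B_a .$$
The map $\phi_a$ is strictly increasing. Every increasing linear fractional map of $[0,1]$ into itself arises in this way.

**Proposition 1.** *In each group, $\tilde\eta=\phi(\eta)$. For every bounded function $f$ of the features and every $t\in[0,1]$,*
$$\tilde{\mathrm E}\big[f\,(\tilde\eta-\phi(t))\big]=\frac{\det M}{B(q)B(t)}\;\mathrm E\big[f\,(\eta-t)\big].\tag{2}$$
*Let $\alpha_z$ be the fraction of examples recorded as $z$ whose true label is $1$. Then $\sigma=\alpha_1-\alpha_0$ is positive, and every classifier satisfies*
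$$\tilde F=F+\alpha_0J,\qquad \tilde T=F+\alpha_1J,\qquad \tilde J=\sigma J.\tag{3}$$

The formula for $\tilde\eta$ follows [15], and (3) is the standard mutual contamination identity [4, 11]. All proofs are in Appendix A.

### 3.2 Expectile Parity on Biased Data

For a threshold $t$, let
$$G_a(t)=\sup_{h\in\mathcal H}\mathrm E_a[h(\eta-t)],\qquad L_a(t)=\sup_{h\in\mathcal H}\mathrm E_a[(1-h)(t-\eta)].$$
These are the best gains over rejecting everyone and over accepting everyone.

**Definition.** For $\tau\in(0,1)$, the *expectile* $e_a(\tau)$ is the solution $t$ of $\tau G_a(t)=(1-\tau)L_a(t)$. A classifier satisfies *expectile parity at level $\tau$* if it is $e_a(\tau)$-optimal in every group $a$.

If $\mathcal H$ contains all classifiers, then $G_a(t)=\mathrm E_a(\eta-t)_+$ and $L_a(t)=\mathrm E_a(t-\eta)_+$. In that case $e_a(\tau)$ is the usual expectile of $\eta$ in group $a$. For comparison, demographic parity thresholds all groups at a common quantile level.

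**Proposition 2.** *The expectile $e_a(\tau)$ exists, is unique and lies in $(0,1)$. For every bias, $\tilde e_a(\tau)=\phi_a(e_a(\tau))$. A classifier satisfies expectile parity at level $\tau$ on $\tilde D$ if and only if it does so on $D$.*

It remains to choose the level. Fix a probability vector $\omega$ on the groups.

**The rule $\mathrm{EP}(\omega)$.** Find $\tau\in(0,1)$ such that
$$\sum_a\frac{\omega_a}{\tilde e_a(\tau)}=2,\tag{4}$$
and output any classifier satisfying expectile parity at level $\tau$ on $\tilde D$. If (4) has no solution, output the constant $1$ when its left side is below $2$ at $\tau=\frac12$, and the constant $0$ otherwise.

The *default weights* are $\omega_a=\Pr_{\tilde D}(A=a\mid \tilde Y=1)$. With these weights, (4) is the equation satisfied by the thresholds of the optimal equal opportunity classifier [7, 12]. The rule then uses only $\tilde D$, and need not know which groups are biased.

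For the analysis, define the *effective threshold* $t_\omega\in(0,1)$ by
$$\sum_a\omega_a/\phi_a(t_\omega)=2 .$$
It is unique if it exists, because the left side is strictly decreasing.

## 4 Recovering the Optimal Classifier from Two-Sided Bias for Massart Label Noise

### 4.1 Generalizing the Recovery Result of Sharma & Deshpande

Consider Example 1, and let $\mathcal H$ contain all classifiers. Suppose $D$ has Massart noise: $\eta\notin(\delta,1-\delta)$ almost surely, for some $0<\delta<\frac12$. The noise is i.i.d. if $\eta\in\{\delta,1-\delta\}$.

In the setting of [15, Section 4.1], the groups have a common base rate $q$, and the Bayes classifier $h^*$ satisfies demographic parity and equal opportunity. Equivalently, $h^*$ has the same confusion table in both groups. We assume the same.

**Theorem 3.** *Let*
$$\Gamma(t)=(1-r)(1-2t)+r\,\frac{t\,N_0(q)}{q\,N_0(t)}\,\Big(\beta_n(1-2\mu)(1-t)-\beta_p(1-2\nu)\,t\Big).$$
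*If $\Gamma(\delta)>0>\Gamma(1-\delta)$, then $h^*$ is the only output of $\mathrm{EP}$ with the default weights. For i.i.d. noise and non-constant $h^*$, these inequalities are also necessary.*

When $\mu=0$ the fraction equals $1$, and the two inequalities become
$$(1-r)(1-2\delta)+r\big((1-\delta)\beta_n-\delta\beta_p(1-2\nu)\big)>0,$$
$$(1-r)(1-2\delta)+r\big((1-\delta)\beta_p(1-2\nu)-\delta\beta_n\big)>0 .$$
These are exactly the conditions of [15, Theorem 5] and [5, Theorem 4.1]. Their recovery region is therefore a three-dimensional face of our four-dimensional region.

### 4.2 Constraints on Confusion Tables Cannot Do This

A *table constraint* is any Borel set $\mathcal F$ of joint laws of group, recorded label and prediction. It may depend on $D$. This covers demographic parity, equal opportunity, equalized odds, predictive parity, and all their approximate versions. A classifier is *feasible* if its law under $\tilde D$ lies in $\mathcal F$.

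**Theorem 4.** *Fix $D$, a table constraint, and the bias matrices of all groups other than $0$. Suppose $\mathcal H_0$ is convex and contains the constants, and $h^*\in\mathcal H$ has $J_0(h^*)>0$. The following holds for Lebesgue-almost every bias matrix $M^0$. If $h^*$ is a most accurate feasible classifier on $\tilde D$, then it also maximizes the biased accuracy in group $0$ without any constraint.*

So each table constraint helps only on a null set of biases, such as the face $\mu=0$. Expectile parity helps on an open set. For instance, take i.i.d. noise with $\delta=0.2$, a non-constant $h^*$, $r=0.25$ and $(\beta_p,\beta_n,\nu,\mu)=(0.1,0.9,0,0)$. Then $\Gamma(\delta)=0.625$, $\Gamma(1-\delta)=-0.425$ and $\phi_0(1-\delta)=4/13$. For all nearby parameters, $\mathrm{EP}$ recovers $h^*$, while unconstrained training rejects all of group $0$.

### 4.3 Proof Sketches

By (2), the bias multiplies $G_a$ and $L_a$ by the same factor, once $t$ is replaced by $\phi_a(t)$. This gives Proposition 2. For $t$ in the Massart gap, $G_a(t)$ and $L_a(t)$ depend only on the confusion table of $h^*$, so $t$ has the same level in both groups. Equation (4) then selects $t=t_\omega$. The inequalities in Theorem 3 say that $t_\omega$ lies in the gap.

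For Theorem 4, a small change of the classifier has the same effect on the observed table as a small change of the bias. A constraint that admits $h^*$ under most nearby biases must therefore admit most small changes to its table, including some that look more accurate.

## 5 Recovery for Arbitrary Data Distributions and Hypothesis Classes

Now let $D$, the number of groups and the classes $\mathcal H_a$ be arbitrary. Call $h$ *nontrivial* if it beats both constant classifiers in every group, that is, $\mathrm{err}_a(h)<\min(q_a,1-q_a)$. This implies $J_a(h)>0$. The *index* of a nontrivial classifier in group $a$ is
$$\tau_a(h)=\frac{1-q_a-\mathrm{err}_a(h)}{1-2\,\mathrm{err}_a(h)}\in(0,1).$$

**Theorem 5.** *Let $h^*$ be a most accurate classifier in $\mathcal H$ on $D$. Suppose it is nontrivial and has the same index in all groups. Let $\omega$ be supported on unbiased groups. Then, for all bias matrices of the remaining groups, the outputs of $\mathrm{EP}(\omega)$ are exactly the most accurate classifiers in $\mathcal H$ on $D$.*

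Equal base rates and equal errors imply equal indices. Hence the fairness hypothesis is weaker than that of Section 4.1. It does not require demographic parity, equal opportunity or equal base rates. The theorem also needs no Massart gap, no abstention, no robustness and no inequality on the bias parameters.

If no group can be trusted, the effective threshold gives the exact recovery region.

**Theorem 6.** *Let $\omega$ and all bias matrices be arbitrary. Suppose $h^*\in\mathcal H$ has the same confusion table in all groups, with $J>0$, and let $\hat Y$ be its prediction. Then $h^*$ is an output of $\mathrm{EP}(\omega)$ if and only if $t_\omega$ exists, $h^*$ is $t_\omega$-optimal, and*
$$\Pr(Y=1\mid\hat Y=0)<t_\omega<\Pr(Y=1\mid \hat Y=1).$$
*In that case the outputs are exactly the $t_\omega$-optimal classifiers.*

Theorem 5 has a form that avoids regression functions. Within one group, put $w_\tau(s)=\tau s+(1-\tau)(1-s)$ and
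$$\Delta_\tau(g,h)=J(g)\,w_\tau(F(h))-J(h)\,w_\tau(F(g)).$$

**Proposition 7.** *For all $g,h,\tau$, we have $\tilde\Delta_\tau(g,h)=\sigma\Delta_\tau(g,h)$. If $g$ is nontrivial with index $\tau$, then*
$$\mathrm{err}(h)-\mathrm{err}(g)=\frac{1-2\,\mathrm{err}(g)}{J(g)}\;\Delta_\tau(g,h).$$

So no bias changes the ranking of classifiers by the ratio $J/w_\tau(F)$. For $\tau=\frac12$ this is the immunity of balanced error [11]. Under the hypotheses of Theorem 5, one can read $\tau$ from an unbiased group and then maximize $\tilde J_a/w_\tau(\tilde F_a)$ in each group.

We next ask whether a weaker fairness hypothesis could suffice for any method. Given the unbiased group, a hypothesis about confusion tables confines the Bayes table of a biased group to some set $\mathcal C$. Call a table $C=(q,T,F)$ *admissible* if it is nontrivial and $0<F<T<1$, and write $\tau(C)$ for its index.

Consider the single-group distributions with $\eta\ne\frac12$ almost surely whose Bayes table lies in $\mathcal C$. We say that $\mathcal C$ *permits recovery* if any two of them with a common biased version have the same Bayes classifier.

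**Theorem 8.** *A set $\mathcal C$ of admissible tables permits recovery if and only if it contains no tables $C=(q,T,F)$ and $C'=(q',T',F')$ with*
$$\tau(C)>\tau(C')\quad\text{and}\quad F<T'.$$
*In particular, a connected set permits recovery if and only if the index is constant on it.*

The counterexamples have three feature values, so they have Massart noise. They also have equal overall survival rates, so knowing the true group sizes does not help. As an application, equal opportunity with a common base rate $q\neq\frac12$ leaves $F$ free to vary, and the index varies with it. No method recovers from all two-sided biases under that assumption alone.

## 6 Recovering Robust Hypotheses and Hypotheses in Coupled Classes

For one-sided flips, [15, Theorem 10] assumes equal opportunity, equal base rates and $\epsilon$-robustness. In the form used in [15, Appendix A.6], $\epsilon$-robustness implies the following property.

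> **(R)** Whenever $|P-1|\le\epsilon$ and $|Q|\le\epsilon$, the classifier $h^*$ is the unique maximizer of $\mathrm E[h\,(2(P\eta+Q)-1)]$ over $\mathcal H$.

The effective threshold improves that theorem without changing its algorithm.

**Theorem 9.** *Consider Example 1 with $\mu=0$ and equal base rates. Suppose $h^*$ satisfies equal opportunity on $D$, and satisfies (R) with $0<\epsilon<\frac12$. If*
$$\frac{1-4\epsilon}{1+2\epsilon}\;\le\;\frac{1-r+r\beta_p(1-2\nu)}{1-r+r\beta_n}\;\le\;\frac{1+4\epsilon}{1-2\epsilon},\tag{5}$$
*then $h^*$ is the unique most accurate equal opportunity classifier in $\mathcal H$ on $\tilde D$.*

The conditions in [15] are $|\beta_p-\beta_n|\le\epsilon\beta_n$ and $r|(1-\nu)\beta_p-\beta_n|\le\epsilon(1-r+r\beta_n)$. They put the middle term of (5) within $3\epsilon$ of $1$, so they imply (5). Unlike them, (5) allows $\beta_p/\beta_n$ to be arbitrarily large or small.

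The proof in [15] optimizes the two groups separately, so it too uses a decoupled class. This restriction is needed.

**Example 3.** Let the labels be deterministic, $q=r=\frac12$ and $\mathcal H=\{h^*,g\}$. Both classifiers accept all positives. Their false positive rates $(F_0,F_1)$ are $(0.1,0.1)$ and $(1,0)$. They differ only where $\eta=0$, and $0.1(1-2Q_1)<0.9(1-2Q_0)$ for all $|Q_0|,|Q_1|\le\frac14$. So $h^*$ is $\frac14$-robust in the full sense of [15].

The bias $\beta_p=\beta_n=\nu=0.1$ meets the conditions of [15]. Yet the biased error ranks the two classifiers by $0.1F_0+F_1$, so equal opportunity training selects $g$.

For coupled classes, such as group-blind ones, recovery without robustness depends on the base rate.

**Theorem 10.** *Let $\mathcal H$ be any class, not necessarily decoupled, and let the proportions $\pi_a$ be known. Suppose its most accurate classifier $h^*$ is unique and nontrivial, and has the same confusion table in all groups, with base rate $q$.*

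1. *If $q=\frac12$, then $h^*$ is the unique maximizer of $\prod_a\max(\tilde J_a(h),0)^{\pi_a}$ over $\mathcal H$, under arbitrary bias in every group.*
2. *For each $q\neq\frac12$, no procedure recovers $h^*$ from $\tilde D$ in all such instances, even in Example 1 with $\mu=0$.*

## 7 Recovering from Time-Varying Bias and from Finite Samples

Applying biases $M_1,\dots,M_k$ to a group in turn gives the bias matrix $M_k\cdots M_1$. Theorem 5 therefore holds after any number of stages of a time-varying pipeline, as long as the reference group stays unbiased. For comparison, [15, Section 7] gives necessary conditions for equal opportunity under repeated one-sided bias.

Severe bias does increase the sample size needed. Suppose group $1$ is unbiased and each $\mathcal H_a$ is a measurable class of binary classifiers with VC dimension at most $d$. Draw $n\ge2$ examples from $\tilde D$ and proceed as follows.

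1. Let $\hat q$ be the empirical base rate of group $1$, and $\hat e$ the least empirical error there.
2. Let $\hat\tau$ be $(1-\hat q-\hat e)/(1-2\hat e)$, clipped to $[1/n,1-1/n]$. If $\hat e\ge\frac12$, take $\hat\tau=\frac12$.
3. In each group, let $\hat h$ maximize the empirical value of $\tilde J_a/w_{\hat\tau}(\tilde F_a)$.

**Theorem 11.** *Let $h^*$ be a nontrivial most accurate classifier, with indices $\tau_a$. Let $p=\min_{a,z}\Pr_{\tilde D}(A=a,\tilde Y=z)$ and $\xi=K\sqrt{(d+\log(2|\mathcal A|/\gamma))/(np)}$, for a suitable absolute constant $K$. With probability at least $1-\gamma$, every group satisfies*
$$\mathrm{err}_a(\hat h)-\mathrm{err}_a(h^*)\le\frac{1-2\,\mathrm{err}_a(h^*)}{J_a(h^*)}\left(\frac{4\xi}{\sigma_a}+\frac{10\,\xi}{1-2\,\mathrm{err}_1(h^*)}+2|\tau_a-\tau_1|\right).$$

No fairness is assumed here. The last term is the price of unequal indices, and it does not depend on the bias.

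## 8 Impact Statement

These guarantees concern binary labels and biases that depend only on the group and the true label. Real biases can also depend on the features. The equal-index hypothesis concerns the true population, and in general it cannot be checked from biased data. Treating a group as unbiased is a further assumption that needs outside evidence. The results show what such assumptions allow, and do not replace an examination of how the data were collected.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 1.** Since $\det M>0$, both $m_{11}$ and $m_{00}$ are positive, so $B>0$ on $[0,1]$. Given its features, an example is kept with probability $B(\eta)$. It is kept and recorded as $1$ with probability $N(\eta)$. Hence $\tilde\eta=\phi(\eta)$, and the biased feature distribution has density $B(\eta)/B(q)$ with respect to the original one. In particular, the two have the same null sets.

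Direct expansion gives
$$N(u)B(t)-N(t)B(u)=(u-t)\det M .$$
So $\phi$ is strictly increasing, and $B(\eta)(\phi(\eta)-\phi(t))=(\eta-t)\det M/B(t)$. This proves (2).

Next, $\alpha_z=m_{z1}q/(m_{z1}q+m_{z0}(1-q))$, so $\alpha_1-\alpha_0$ has the sign of $\det M$. Given the recorded label $z$, the features follow a mixture of the two true class-conditional laws, with weight $\alpha_z$ on the positive class. This proves (3). ∎

**Proof of Proposition 2.** Fix a group and put $f_\tau=\tau G-(1-\tau)L$. The function $G$ is continuous and nonincreasing, $L$ is nondecreasing, and $L(t)-G(t)=t-q$. For $t<t'$ it follows that
$$f_\tau(t)-f_\tau(t')\ge\min(\tau,1-\tau)\,(t'-t)>0 .$$
We have $G(0)\ge0\ge L(0)$ and $G(0)\neq L(0)$, so $f_\tau(0)>0$. Similarly $G(1)\le0\le L(1)$ and $G(1)\ne L(1)$, so $f_\tau(1)<0$. Thus $f_\tau$ has a unique zero, and it lies in $(0,1)$. The same holds for $\tilde D$.

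Let $c(t)>0$ be the factor in (2). Taking $f=h$ and $f=h-1$ gives
$$\tilde G(\phi(t))=c(t)G(t),\qquad \tilde L(\phi(t))=c(t)L(t).$$
By uniqueness, $\tilde e(\tau)=\phi(e(\tau))$. Equation (2) also shows that $h$ is $\phi(t)$-optimal in this group on $\tilde D$ exactly when it is $t$-optimal there on $D$. Take $t=e(\tau)$. ∎

### A.2 Proofs for Section 4

We first prove a lemma and Theorem 6, from which Theorem 3 follows.

**Lemma 12.** *Suppose $t=t_\omega$ exists, all $G_a(t)$ and $L_a(t)$ are positive, and $L_a(t)/(G_a(t)+L_a(t))$ has the same value $\tau^*$ in every group. Then the outputs of $\mathrm{EP}(\omega)$ are exactly the $t$-optimal classifiers.*

**Proof.** In every group,
$$\tau G_a(t)-(1-\tau)L_a(t)=(\tau-\tau^*)(G_a(t)+L_a(t)).$$
Since $f_\tau$ is strictly decreasing, $e_a(\tau)-t$ has the sign of $\tau-\tau^*$. By Proposition 2, the left side of (4) is $\sum_a\omega_a/\phi_a(e_a(\tau))$. It therefore equals $2$ exactly when $\tau=\tau^*$. At this level every $e_a$ equals $t$, and the last claim of Proposition 2 identifies the outputs. ∎

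**Proof of Theorem 6.** Suppose the stated conditions hold, and put $t=t_\omega$. Then $G_a(t)=\mathrm E_a[h^*(\eta-t)]>0$ and $L_a(t)=\mathrm E_a[(1-h^*)(t-\eta)]>0$. Both depend only on the common confusion table, so Lemma 12 applies.

Conversely, suppose $h^*$ is an output. It is not constant, so it satisfies expectile parity at a level $\tau$ that solves (4). By Proposition 2 it attains both suprema at $e_a(\tau)$. Solving the defining equation of the expectile gives
$$e_a(\tau)=\frac{\tau\,\mathrm E_a[h^*\eta]+(1-\tau)\,\mathrm E_a[(1-h^*)\eta]}{\tau\,\mathrm E_a[h^*]+(1-\tau)\,\mathrm E_a[1-h^*]} .$$
This value is the same in all groups. Since $J>0$, it lies strictly between $\Pr(Y=1\mid\hat Y=0)$ and $\Pr(Y=1\mid\hat Y=1)$. By (4) it equals $t_\omega$. ∎

**Proof of Theorem 3.** The default weights $(\omega_0,\omega_1)$ are proportional to $(rN_0(q),(1-r)q)$. Also,
$$B_0(t)-2N_0(t)=\beta_n(1-2\mu)(1-t)-\beta_p(1-2\nu)t .$$
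Hence $\Gamma(t)$ has the same sign as $\sum_a\omega_a/\phi_a(t)-2$, which is continuous and strictly decreasing on $(0,1)$. The two inequalities therefore say exactly that $t_\omega$ exists and lies in $(\delta,1-\delta)$. In that case $h^*$ is the unique $t_\omega$-optimal classifier.

If $h^*$ is not constant, then $\Pr(Y=1\mid\hat Y=0)\le\delta$ and $\Pr(Y=1\mid\hat Y=1)\ge1-\delta$, so $J>0$. Both bounds are equalities for i.i.d. noise. Theorem 6 now gives sufficiency and necessity.

If $h^*\equiv1$, then $L_a(t_\omega)=0<G_a(t_\omega)$, so $e_a(\tau)>t_\omega$ for all $a$ and $\tau$. The left side of (4) is always below $2$, and the rule outputs $1$. If $h^*\equiv0$, these inequalities are reversed and the rule outputs $0$. ∎

**Proof of Theorem 4.** We consider only classifiers that agree with $h^*$ outside group $0$. Write the group-$0$ table as a matrix $C(h)$, with rows indexed by labels and columns by predictions. Then $C(h)\mathbf 1=v$, where $v=(q_0,1-q_0)^\top$. The matrix $C^*=C(h^*)$ is invertible, since its determinant is $q_0(1-q_0)J_0(h^*)$. Under a bias $M$ on group $0$, the observed joint law is a fixed continuous function of $MC(h)$.

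*Step 1: Density points.* The boundary of the set of bias matrices is null. Let $S$ be the Borel set of interior bias matrices under which $h^*$ is feasible. The parallel planes $\Pi_M=\{M':M'v=Mv\}$ partition $\mathbb R^4$.

The area of the part of $S$ in a disc of $\Pi_M$ centered at $M$ is Borel in $M$ and continuous in the radius. So the points of planar density one form a Borel set. By the Lebesgue density theorem in each plane and Fubini's theorem, almost every $M\in S$ is a density point of $S\cap\Pi_M$ in $\Pi_M$. Fix such an $M$.

*Step 2: Trading classifiers for biases.* Define $\Phi(h)=MC(h)(C^*)^{-1}$. This map is affine and injective on tables, and $\Phi(h^*)=M$. It takes values in $\Pi_M$ because $(C^*)^{-1}v=\mathbf 1$. The tables of $0$, $1$ and $h^*$ are affinely independent. Hence the image $W$ of $\Phi$ is convex with nonempty interior in $\Pi_M$.

If $\Phi(h)\in S$, then $h$ is feasible under $M$, because $MC(h)=\Phi(h)C^*$.

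*Step 3: A better feasible classifier.* The biased accuracy of $h$ in group $0$ is a fixed positive multiple of $\operatorname{tr}(\Phi(h)C^*)$. Suppose $h^*$ does not maximize it. Then the part $W^+$ of $W$ where it exceeds its value at $M$ is nonempty and relatively open in $W$, so it contains a disc.

By convexity, $W^+$ also contains the segments from $M$ to that disc, apart from $M$ itself. Thus $W^+$ has positive lower density at $M$, and must meet $S$. By Step 2, some feasible classifier is strictly more accurate than $h^*$ on $\tilde D$. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.** Each $\phi_a$ with $\omega_a>0$ is the identity, so $t_\omega=\frac12$. By (1),
$$2G_a(\tfrac12)=q_a-\mathrm{err}_a(h^*)>0,\qquad 2L_a(\tfrac12)=1-q_a-\mathrm{err}_a(h^*)>0 .$$
The ratio in Lemma 12 is therefore $\tau_a(h^*)$, and the lemma applies. ∎

**Proof of Proposition 7.** By (3), $w_\tau(\tilde F)=w_\tau(F)+(2\tau-1)\alpha_0J$ and $\tilde J=\sigma J$. On substituting into $\tilde\Delta_\tau$, the two terms containing $J(g)J(h)$ cancel. This gives the first identity.

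Both sides of the second identity are affine in $(T(h),F(h))$. At $h=g$ both vanish. At $h\equiv0$ both equal $q-\mathrm{err}(g)$, and at $h\equiv1$ both equal $1-q-\mathrm{err}(g)$. These three points are affinely independent because $J(g)>0$. ∎

**Proof of Theorem 8.** Write $\tau=\tau(C)$ and $\tau'=\tau(C')$. We use the identity
$$w_v(s')w_u(s)-w_v(s)w_u(s')=(v-u)(s'-s).\tag{6}$$

*Step 1: Sufficiency.* Suppose two distributions with Bayes tables $C,C'\in\mathcal C$ have a common biased version but different Bayes classifiers $h,h'$. They have the same null sets, and each Bayes classifier is the unique optimum for its own distribution. Proposition 7 gives $\tilde\Delta_\tau(h,h')>0$ and $\tilde\Delta_{\tau'}(h',h)>0$. With $s=\tilde F(h)$ and $s'=\tilde F(h')$, these read
$$\frac{w_\tau(s')}{w_\tau(s)}>\frac{\tilde J(h')}{\tilde J(h)}>\frac{w_{\tau'}(s')}{w_{\tau'}(s)} .$$
By (6), $(\tau-\tau')(s'-s)>0$. After exchanging the two distributions if necessary, $\tau>\tau'$ and $s<s'$. Then (3) gives $F\le s<s'\le T'$, so $\mathcal C$ contains a forbidden pair.

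*Step 2: Parameters for the converse.* Let $\tau>\tau'$ and $F<T'$. Fix $u\in(\tau',\tau)$. We choose $s\in(F,T)$ and $s'\in(F',T')$ with $s<s'$ such that, for $\rho=w_u(s')/w_u(s)$,
$$1-s'>(T-s)\rho\qquad\text{and}\qquad s\rho>s'-F' .\tag{7}$$
If $F'<T$, the two intervals meet. Let $s<s'$ approach a common point. Then $\rho\to1$, and (7) holds in the limit because $T<1$ and $F'>0$. If $T\le F'$, let $s\uparrow T$ and $s'\downarrow F'$. The right sides of (7) then tend to $0$, and the left sides have positive limits.

*Step 3: Two distributions.* On three points $x_1,x_2,x_3$, put
$$\lambda=(s,\;s'-s,\;1-s'),\qquad\zeta=(1,\;\rho-1,\;-\rho),\qquad P_c=\lambda+c\zeta .$$
The ratios $\zeta_i/\lambda_i$ equal $1/s$, $(2u-1)/w_u(s)$ and $-\rho/(1-s')$. They are strictly decreasing because $0<u<1$. So $P_c$ is a positive probability vector if $c>0$ and its last entry is positive, or if $c<0$ and its first entry is positive.

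Define two distributions as follows.

| | base rate | law of positives | law of negatives |
|---|---|---|---|
| $D$ | $q$ | $P_{T-s}$ | $P_{F-s}$ |
| $D'$ | $q'$ | $P_{(T'-s')/\rho}$ | $P_{(F'-s')/\rho}$ |

All four laws are positive, by (7) together with $F>0$ and $T'<1$. Both regression functions are strictly decreasing along $x_1,x_2,x_3$. The classifier $h$ that accepts only $x_1$ has table $C$ under $D$. The classifier $h'$ that accepts $x_1$ and $x_2$ has table $C'$ under $D'$.

*Step 4: A common biased version.* For small $c>0$, let $\tilde D$ have base rate $\frac12$, positives distributed as $P_c$, and negatives distributed as $P_0$. These two laws are mixtures of the class-conditional laws of $D$, with weights $\alpha_1>\alpha_0$ on the positive class. For small $\theta>0$, the entries
$$m_{z1}=\theta\alpha_z/q,\qquad m_{z0}=\theta(1-\alpha_z)/(1-q)$$
form a bias matrix that turns $D$ into $\tilde D$. The same construction, with the same $\theta$, works for $D'$.

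*Step 5: The Bayes classifiers differ.* By (6),
$$\tilde\Delta_v(h,h')=c\,\big(w_v(s')-\rho\,w_v(s)\big)$$
has the sign of $v-u$. Proposition 7 with $v=\tau$ shows that $h$ beats $h'$ on $D$, so $\eta(x_2)<\frac12$. With $v=\tau'$ it shows that $h'$ beats $h$ on $D'$, so $\eta'(x_2)>\frac12$. Admissibility gives $\eta(x_1)>\frac12$ and $\eta'(x_3)<\frac12$. By monotonicity, $h$ and $h'$ are the respective Bayes classifiers, with no ties. So $\mathcal C$ does not permit recovery.

Finally, any table $C'$ close enough to $C$ satisfies both $F<T'$ and $F'<T$. Recovery thus forces the index to be locally constant, and hence constant on a connected set. ∎

### A.4 Proofs for Section 6

**Proof of Theorem 9.** We have $2(P\eta+Q)-1=2P(\eta-t)$ for $t=(1-2Q)/(2P)>0$. As $P$ and $Q$ vary in (R), the ratio $(1-t)/t$ covers the interval in (5). Choose them so that this ratio equals the middle term of (5). Since $\mathcal H$ is decoupled, $h^*$ is the unique $t$-optimal classifier in each group.

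As $\mu=0$, we have $\alpha_1=1$, so the bias preserves true positive rates. Let $h$ have the same true positive rate $T$ in both groups. Its biased accuracy is a fixed increasing affine function of
$$\big(1-r+r\beta_p(1-2\nu)\big)\,qT-(1-q)\big((1-r)F_1+r\beta_nF_0\big).$$
By the choice of $t$, this equals
$$\frac1t\Big((1-r)\,\mathrm E_1[h(\eta-t)]+r\beta_n\,\mathrm E_0[h(\eta-t)]\Big).$$
The classifier $h^*$ is feasible and uniquely maximizes this expression. ∎

**Proof of Theorem 10.** The accuracy in group $a$ is $1-q+(2q-1)T_a+(1-q)J_a$.

*Part 1.* For $q=\frac12$, the classifier $h^*$ uniquely maximizes $\sum_a\pi_aJ_a$. By (3), the bias multiplies the product objective by the constant $\prod_a\sigma_a^{\pi_a}$. A classifier with some $J_a\le0$ has objective $0$. Any other $h\ne h^*$ satisfies, by the weighted AM–GM inequality,
$$\prod_aJ_a(h)^{\pi_a}\le\sum_a\pi_aJ_a(h)<\sum_a\pi_aJ_a(h^*)=\prod_aJ_a(h^*)^{\pi_a}.$$

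*Part 2.* Fix an admissible table $(q,T,F)$ and put $j=T-F$. Let $\mathcal X=\{0,1\}^2$, and let $\mathcal H=\{h,h'\}$ consist of the two coordinates. Take $k>1$, and a number $T'$ chosen below.

Let $D'$ have base rate $q$ in both groups, with true positive rates $T$ for $h$ and $T'$ for $h'$. Choose its negatives so that $(J(h),J(h'))$ is $(j,k^2j)$ in group $1$ and $(kj,k^2j)$ in group $0$.

Let $P^+$ and $P^-$ be the class-conditional laws of group $0$ under $D'$. Obtain $D$ by replacing $P^-$ with $k^{-1}P^-+(1-k^{-1})P^+$. The pair in group $0$ becomes $(j,kj)$. Thus $h$ has equal tables under $D$, and $h'$ has equal tables under $D'$.

The accuracy of $h'$ minus that of $h$ is
$$(2q-1)(T'-T)+(1-q)\,j\,\big((1-r)(k^2-1)+r(k-1)c\big),$$
where $c=1$ under $D$ and $c=k$ under $D'$. Since $q\neq\frac12$, we can choose $T'$ so that this vanishes at $c=(1+k)/2$. Then $h$ is the unique optimum on $D$, and $h'$ is the unique optimum on $D'$. As $k\downarrow1$, all the tables tend to $(q,T,F)$. They are therefore realizable and admissible for $k$ close to $1$.

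For small $\theta>0$, bias $D$ with $\beta_p=\beta_n=\theta$ and $\nu=0$. Bias $D'$ with
$$\beta_p(1-\nu)=\theta,\qquad\beta_n=\theta/k,\qquad q\beta_p\nu=\theta(1-q)(1-k^{-1}).$$
The two biased distributions coincide. ∎

### A.5 Proofs for Section 7

**Proof of Theorem 11.** Expanding the definition gives
$$\Delta_\tau(g,h)=\tau\big[T(g)F(h)-T(h)F(g)\big]+(1-\tau)\big[(1-F(g))(1-T(h))-(1-F(h))(1-T(g))\big].$$
So $|\Delta_\tau|\le1$, and $\Delta_\tau$ is $1$-Lipschitz in each of the four rates and $2$-Lipschitz in $\tau$. By Proposition 7 the claim holds for any $\hat h$ if $\xi\ge1$, so assume $\xi<1$.

*Step 1: Uniform convergence.* We use the VC inequality [6, Section 3]. For $m$ i.i.d. examples and a binary class of VC dimension $d$, with probability at least $1-\gamma'$ all empirical means are within $K_0\sqrt{(d+\log(2/\gamma'))/m}$ of their expectations, where $K_0$ is an absolute constant.

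For $K$ large, a Chernoff bound shows that every pair $(a,z)$ receives at least $np/2$ examples, except with probability $\gamma/2$. Apply the VC inequality within each pair, and within group $1$, conditionally on the relevant count. With probability at least $1-\gamma$, all empirical rates are then within $\xi$ of $\tilde T_a$ and $\tilde F_a$, uniformly over $\mathcal H$. On the same event, $|\hat q-q_1|\le\xi$ and $|\hat e-e|\le\xi$, where $e=\mathrm{err}_1(h^*)$.

*Step 2: The estimated index.* We have
$$(1-\hat q-\hat e)-\tau_1(1-2\hat e)=-(\hat q-q_1)+(2\tau_1-1)(\hat e-e),$$
which is at most $2\xi$ in absolute value. If $\xi\le(1-2e)/4$, then $1-2\hat e\ge(1-2e)/2$. The unclipped estimate is then within $4\xi/(1-2e)$ of $\tau_1$. Clipping adds at most $1/n\le\xi$, so
$$|\hat\tau-\tau_1|\le\frac{5\xi}{1-2e}.$$
For larger $\xi$ this bound is trivial.

*Step 3: The excess error.* Fix a group $a$. By the choice of $\hat h$, the empirical value of $\tilde\Delta_{\hat\tau}(h^*,\hat h)$ is at most $0$. Hence $\tilde\Delta_{\hat\tau}(h^*,\hat h)\le4\xi$. The first identity of Proposition 7 and the Lipschitz bound in $\tau$ give
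$$\Delta_{\tau_a}(h^*,\hat h)\le\frac{4\xi}{\sigma_a}+2|\hat\tau-\tau_1|+2|\tau_1-\tau_a| .$$
The second identity of Proposition 7, with $g=h^*$, completes the proof. ∎
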